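# Service-time variability sets the price of data heterogeneity in asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study `Generalized AsyncSGD`, an asynchronous federated learning algorithm in which $C$ tasks are routed at random to the queues of $n$ clients. For step size $\eta$ and smoothness $L$, known non-convex bounds charge data heterogeneity $G^2$ an error of order $(\eta L+\eta^2L^2C^2)G^2$. We show that the correct order depends on the law of the service times. For fixed $n$ and routing, arbitrary speeds and any initial allocation, a moment of order $\alpha\in[1,2]$ reduces $\eta^2L^2C^2$ to $\min\{\eta^2L^2C^2,\eta LC^{2-\alpha}\}$. For constant service times and routing proportional to speed, the whole error falls to $G^2\min\{\eta L,\sqrt{\eta L}/C\}$, which can be far below that of delay-free SGD with independent client sampling. Heterogeneity then costs $\varepsilon^{-5/3}$ steps instead of $\varepsilon^{-2}$. Quadratic examples with two clients show that both error bounds are attained.

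## 1 Introduction

In federated learning, a central server (CS) trains a model from gradients that clients compute on their own data (McMahan et al., 2017). Clients work at different speeds, so it is natural to apply each gradient as soon as it arrives. Done naively, this favours the data of the fast clients.

`AsyncSGD` (Koloskova et al., 2022) avoids the bias by sending each new task to a random client, where it may wait in a queue. Leconte et al. (2024) allowed non-uniform routing, named the method `Generalized AsyncSGD`, and modelled the tasks as a closed queuing network. Their main theorem pays for heterogeneity twice: once for the randomness of the routing, and once for the $C$ pending gradients.

Both costs come from looking at the order in which tasks are *sent*. The model, however, is updated in the order in which tasks *return*. A queue can make this second order more regular than the first, or much less regular. We quantify this effect.

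**Contributions.**

- We sharpen the main theorem of Leconte et al. (2024) for service times with a moment of order $\alpha\in[1,2]$ (Theorem 1). The algorithm is unchanged. We need no stationarity, product form, bounded delays or bounded gradients.
- Under balanced routing, we show that the variance of the service times replaces the variance of client sampling (Theorem 2). For constant service times, $G$ leaves the leading term of the complexity.
- We prove lower bounds that match the heterogeneity terms in $\eta$ and $C$, for every $\alpha$ and for constant service times (Theorem 3).
- We establish a pathwise inequality for the closed network that is uniform in the speeds of the clients (Proposition 4).

**Related works.** The closest results are those of Koloskova et al. (2022) and Leconte et al. (2024). Alahyane et al. (2025) computed the mean delays in the latter bound for stationary exponential networks. They also noticed that its proof treats delays and gradients as independent, and revised the step size condition. Our proofs do not use that bound. Alahyane et al. (2026) add communication delays, under exponential laws and bounded gradients.

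Erickson and Johansson (2026) remove the maximum delay by clipping. In our normalization, their complexity retains the terms $G^2\varepsilon^{-2}$ and $GC\varepsilon^{-3/2}$. For asynchronous SGD without routing, constant step sizes independent of the delays are obtained in arXiv:2612.47628.

Other algorithms handle heterogeneity differently, through shuffled assignments (Islamov et al., 2024) or gathering phases (Tyurin and Richtárik, 2023). Mahran et al. (2026) drop the queues and rescale the steps. For fixed computation times that divide one another, their heterogeneity cost is $\varepsilon^{-3/2}$, which is smaller than ours. Our claims concern the algorithm with random routing.

We borrow several ideas. Analysing SGD through the imbalance of its sample order on windows of length about $1/(\eta L)$ follows Lu et al. (2022) and Koloskova et al. (2024), who have no delays. Counting pending gradients instead of bounding their age follows Mishchenko et al. (2022) and Koloskova et al. (2022). Comparing queues with their linearized inputs is standard (Chen and Yao, 2001). That balance can reduce the variance of the output of a queue was observed for birth-death models by Nazarathy and Weiss (2008).

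## 2 Problem statement

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. A *task* is the computation of a stochastic gradient $\tilde g_i$ of $f_i$ by client $i$. Each client serves its tasks one at a time, first in, first out (FIFO). Its successive service times $(S_{i,l})_{l\ge1}$ are positive and i.i.d., with finite mean $1/\mu_i$.

At time $t_0=0$, the CS places $C$ tasks carrying $w_0$ in an arbitrary deterministic way. For $k\ge0$:

- at time $t_{k+1}$, client $J_k$ returns a gradient evaluated at $w_{I_k}$, where $I_k\le k$;
- the CS sets
$$w_{k+1}=w_k-\eta\,a_{J_k}\tilde g_{J_k}(w_{I_k}),\qquad a_i=\frac1{np_i};$$
- the CS sends $w_{k+1}$ to a client $K_{k+1}$ drawn from $\mathbf p=(p_i)$, where all $p_i>0$.

Simultaneous completions are processed in the order of the client indices. Routing decisions, service times and the samples used for the gradients are mutually independent.

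Let $X_{i,k}$ be the number of tasks at client $i$ at step $k$, that is, just after $w_k$ is sent. For $u\le v$, count the tasks routed to $i$ and departed from $i$ by
$$R_i(u,v)=\#\{u<k\le v:K_k=i\},\qquad D_i(u,v)=\#\{u\le k<v:J_k=i\}.$$
Then $\sum_iX_{i,k}=C$ and
$$X_{i,v}-X_{i,u}=R_i(u,v)-D_i(u,v).\tag{1}$$

We put $a=\max_ia_i$ and $\kappa=\sum_i1/(n^2p_i)$. Thus $1\le\kappa\le a$, with equality for uniform routing. We also put
$$r_i=\frac{\mu_i}{p_i},\qquad P(r)=\sum_{i:\,r_i\le r}p_i,\qquad \ell=\sum_i\frac{p_i}{P(r_i)}.$$
The number $\ell\ge1$ is at most the number of distinct values of $r_i$. Ordering the $r_i$ and comparing with $\int dx/x$ also gives $\ell\le1+\log(an)$, whatever the speeds.

## 3 Non-convex bounds

Proofs are in Appendix B. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. The first four assumptions are those of Leconte et al. (2024).

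**A1.** $f\ge f_*$. We write $\Delta=f(w_0)-f_*$.

**A2.** Each $\nabla f_i$ is $L$-Lipschitz.

**A3.** Each $\tilde g_i(w)$ is unbiased, and $\mathbb E\|\tilde g_i(w)-\nabla f_i(w)\|^2\le\sigma^2$.

**A4.** $\|\nabla f_i(w)-\nabla f(w)\|\le G$ for all $i$ and $w$.

**A5.** For some $\alpha\in[1,2]$ and all $i$, $\mathbb E|\mu_iS_{i,1}-1|^\alpha\le\nu$.

Assumption A5 always holds with $(\alpha,\nu)=(1,2)$. Exponential laws give $(2,1)$, and constant service times give $(2,0)$. Define
$$\mathcal E_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(w_k)\|^2,\qquad \eta_{\max}=\frac{10^{-4}}{aLC}.$$

**Theorem 1.** *Assume A1 to A5. If $\eta\le\eta_{\max}$ and $T\ge\max\{1/(\eta L),a^2C\}$, then*
$$\mathcal E_T\lesssim\frac{\Delta}{\eta T}+\eta L\kappa(\sigma^2+G^2)+a^2G^2\min\{\eta^2L^2C^2,\ \eta L\Lambda\},$$
*where*
$$\Lambda=\ell^4n\Big(1+\nu\,(C/n)^{2-\alpha}\Big)+\frac{\ell^2C^2}{T}.$$

The first two terms are those of delay-free SGD with clients sampled from $\mathbf p$. The third is the cost of asynchrony, and it does not involve $\sigma$. The part $\ell^2C^2/T$ pays for the initial allocation. When the service times have finite variance and $T\ge C^2$, the concurrency only limits the step size.

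The sampling term $\eta L\kappa G^2$ can be reduced as well.

**Theorem 2.** *Assume A1 to A5 with $\alpha=2$, and $\mu_iS_{i,1}\le2$ almost surely. Let $p_i=\mu_i/\sum_j\mu_j$ and $C\ge2n$. If $\eta\le\eta_{\max}$ and $T\ge\max\{1/(\eta L),a^2C^2\}$, then*
$$\mathcal E_T\lesssim\frac{\Delta}{\eta T}+\eta L\kappa\sigma^2+a^2G^2\Big(\eta L\,n\nu+\frac{\sqrt{an^3\eta L}}{C}\Big).$$

For the lower bounds, take $n$ even, uniform routing, exact gradients, $d=1$, $w_0=0$ and
$$f_i(w)=\tfrac L2w^2+\epsilon_iGw,\qquad \epsilon_i=1\text{ for }i\le n/2,\quad\epsilon_i=-1\text{ otherwise}.\tag{2}$$
Then A1 to A4 hold with $\Delta=\sigma=0$. Write $\mathcal E_\infty=\liminf_T\mathcal E_T$.

**Theorem 3.** *Consider (2) with any $0<\eta\le\eta_{\max}$.*

1. *Let $n=2$, $C\ge64$ and $\alpha\in[1,2]$. There is a service law, common to both clients and satisfying A5 with $\nu=3$, for which*
$$\mathcal E_\infty\gtrsim G^2\big(\eta L+\min\{\eta^2L^2C^2,\eta LC^{2-\alpha}\}\big).$$
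2. *Let $n=2$ and $C\ge4$. With equal constant service times, $\mathcal E_\infty\gtrsim G^2\min\{\eta L,\sqrt{\eta L}/C\}$.*
3. *Let $n\ge40$ and $C=2n$. With equal constant service times, $\mathcal E_\infty\gtrsim\eta^2L^2n^2G^2$.*

Parts 1 and 2 match Theorems 1 and 2 as $T\to\infty$. In particular, the earlier term $\eta^2L^2C^2G^2$ cannot be improved if only the means of the service times are known. Part 3 with $\eta=\eta_{\max}$ shows that the factor $n$ in $\Lambda$ cannot be replaced by $o(n)$.

**A worked-out example.** Fix $n$, $\mathbf p$ and $\nu$, take $\eta=\eta_{\max}$ and $T\ge a^2C^2\vee1/(\eta L)$, and let $C$ grow. The term $\eta^2L^2C^2G^2$ stays of order $G^2$. The heterogeneity error is $O(G^2C^{1-\alpha})$ in Theorem 1, and $O(G^2C^{-3/2})$ in Theorem 2 with $\nu=0$. For comparison, delay-free SGD with uniform sampling has limiting error $\eta LG^2/(2-\eta L)\asymp G^2/C$ on (2).

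Now take constant service times, $\mathbf p$ proportional to speed, and $\varepsilon\le L\Delta$. Choose
$$C=\big\lceil2n+n(a^2G^2/\varepsilon)^{2/3}\big\rceil,\qquad\eta=\min\{\eta_{\max},\varepsilon/(L\kappa\sigma^2)\}.$$
Theorem 2 gives $\mathcal E_T\lesssim\varepsilon$ with
$$T\asymp\frac{\kappa L\Delta\sigma^2}{\varepsilon^2}+\frac{aL\Delta C}{\varepsilon}+a^2C^2.\tag{3}$$
The last two terms are $O(\varepsilon^{-5/3})$, and the first does not contain $G$.

**Comparison with earlier bounds.** The table is for uniform routing. It omits $\Delta/(\eta T)+\eta L\sigma^2$, which is common to all rows.

| Result | Remaining terms |
|---|---|
| Koloskova et al. (2022), step size limited by the maximum delay | $\eta LG^2+\eta^2L^2C^2G^2$ |
| Leconte et al. (2024), as evaluated by Alahyane et al. (2025) | $\eta LG^2+\eta^2L^2C^2(G^2+\sigma^2)$ |
| Theorem 1 | $\eta LG^2+\min\{\eta^2L^2C^2,\eta L\Lambda\}G^2$ |
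| Theorem 2, equal speeds | $\eta Ln\nu G^2+n^{3/2}\sqrt{\eta L}\,G^2/C$ |

Within its range and up to a constant, Theorem 1 is thus never worse for uniform routing. For strongly non-uniform routing, the earlier bound averages the weights $a_i^2$ where we take their maximum, so it can be smaller when $C$ is small.

**Physical time.** In the setting of Theorem 2, Proposition 6 below gives $\mathbb Et_T\le5T/\sum_i\mu_i$. The first term of (3) therefore takes time of order $L\Delta\sigma^2\varepsilon^{-2}n^{-2}\sum_i\mu_i^{-1}$. This is the leading term attained by the methods of Tyurin and Richtárik (2023) and Mahran et al. (2026).

## 4 Closed network

This section concerns only the queues. Proofs are in Appendix C.

**Discrepancy of the departures.** For a window of steps $[s,s']$, define
$$\mathcal D[s,s']=\max_{s\le k\le s'}\sum_i|D_i(s,k)-p_i(k-s)|.$$
Given integers $H,N\ge1$, *block* $b$ is the window $[bH,(b+1)H]$. Let $\mathcal D_b$ be its discrepancy, and put
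$$\overline{\mathcal D}^2=\frac1N\sum_{b<N}\mathbb E\mathcal D_b^2.$$
This is the only property of the network that the optimization argument needs.

Let $B_i(u,v)$ be the busy time of client $i$ in $[t_u,t_v]$. The routing and service errors of a window are
$$\rho_i=\max_{s\le u\le v\le s'}|R_i(u,v)-p_i(v-u)|,\qquad\zeta_i=\max_{s\le u\le v\le s'}|D_i(u,v)-\mu_iB_i(u,v)|.$$
Set $\delta=\sum_i(1+\rho_i+\zeta_i)$, and write $\delta^{(b)}$ for its value on block $b$.

**Arbitrary speeds.** Differences in speed can move many tasks in one block even when $\delta$ is small. The next result shows that, in total, such moves are paid for by the errors and by the initial allocation.

**Proposition 4.** *For all $H,N\ge1$, on every sample path,*
$$\sum_{b<N}\ \max_{bH\le k\le(b+1)H}\|X_k-X_{bH}\|_1^2\ \lesssim\ \ell^2C^2+\ell^4\sum_{b<N}(\delta^{(b)}\wedge C)^2.$$

The truncation at $C$ lets us treat service times with infinite variance.

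**Proposition 5.** *Under A5, for $H\ge C$,*
$$\overline{\mathcal D}^2\lesssim\ell^4\big(n^2+nH+\nu n(C/n)^{2-\alpha}H\big)+\ell^2C^2/N.$$

**Balanced routing.** When all $r_i$ are equal, routing fluctuations affect the departures only when a client runs out of work. This is rare for large $C$.

**Proposition 6.** *Assume A5 with $\alpha=2$, $\mu_iS_{i,1}\le2$, $p_i=\mu_i/\sum_j\mu_j$ and $C\ge2n$. Then*
$$\mathbb Et_k\le\frac{(1+8n/C)\,k}{\sum_i\mu_i}\qquad\text{for }k\ge aC^2.$$
*Moreover, if $H\ge aC$ and $NH\ge aC^2$, then*
$$\overline{\mathcal D}^2+n^2\lesssim\nu nH+\sqrt a\,(nH)^{3/2}/C.$$

## 5 Conclusion

The cost of heterogeneity in `Generalized AsyncSGD` is governed by the variability of the service times. At step sizes of order $1/(LC)$, its worst-case order is $C^{1-\alpha}$ under a moment of order $\alpha$, and $C^{-3/2}$ for balanced constant service times. We do not know whether the factor $\ell^4$ is needed, or whether the factor $n$ is needed when $C\gg n$.

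## A Notations and definitions

Let $\mathcal F_k$ be generated by all service times, all gradient samples, and $K_1,\dots,K_k$. Then $w_{k+1}$ is $\mathcal F_k$-measurable, and $K_{k+1}$ is independent of $\mathcal F_k$. Note that $\mathbb Ea_{K_k}=1$ and $\mathbb Ea_{K_k}^2=\kappa$.

Let $\mathcal H_k$ be generated by $K_1,\dots,K_k$ and the lengths of the services started by step $k$. Given $\mathcal H_k$, later routing decisions and service times are independent and keep their original laws.

We write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. For a sequence indexed by blocks, we use the norm
$$[Z]=\Big(\sum_{b<N}\mathbb E\|Z_b\|^2\Big)^{1/2}.$$

Besides Doob's inequalities, we use two classical facts.

- *Schur test.* A nonnegative matrix with row sums at most $A$ and column sums at most $B$ has operator norm at most $\sqrt{AB}$. We apply it pathwise.
- *Burkholder, Davis and Gundy (1972).* For real martingale differences $\xi_l$ and $1\le\alpha\le2$,
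$$\mathbb E\max_k\Big|\sum_{l\le k}\xi_l\Big|^\alpha\lesssim\mathbb E\Big(\sum_l\xi_l^2\Big)^{\alpha/2}\le\mathbb E\sum_l|\xi_l|^\alpha.\tag{4}$$

## B Proofs of Section 3

We first reduce the convergence bound to the discrepancy.

**Lemma 7.** *Assume A1 to A4, $\eta\le\eta_{\max}$ and $T\ge\max\{1/(\eta L),a^2C\}$. Let $H=\lfloor1/(20\eta L)\rfloor$ and $N=\lceil T/H\rceil$. Then*
$$\mathcal E_T\lesssim\frac\Delta{\eta T}+\eta L\kappa\sigma^2+\eta^2L^2G^2\,\Xi,\qquad\Xi=\min\big\{\kappa H+a^2C^2,\ a^2(\overline{\mathcal D}^2+n^2)\big\}.$$

*Proof.* We have $H\ge400aC$, $H\asymp1/(\eta L)$ and $T\le NH\le2T$. By induction, all iterates are square integrable.

Put $\psi_i=\nabla f_i-\nabla f$. For $s=bH$ and $s\le k\le s+H$, write
$$w_s-w_k=\eta\big((k-s)\nabla f(w_s)+e_{b,k}\big),\tag{5}$$
where $e_{b,k}$ is the sum of the four terms
$$\begin{aligned}
e^1_{b,k}&=\Big(\sum_ia_iD_i(s,k)-(k-s)\Big)\nabla f(w_s),\\
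e^2_{b,k}&=\sum_ia_iD_i(s,k)\,\psi_i(w_s),\\
e^3_{b,k}&=\sum_{j=s}^{k-1}a_{J_j}\big(\tilde g_{J_j}(w_{I_j})-\nabla f_{J_j}(w_{I_j})\big),\\
e^4_{b,k}&=\sum_{j=s}^{k-1}a_{J_j}\big(\nabla f_{J_j}(w_{I_j})-\nabla f_{J_j}(w_s)\big).
\end{aligned}$$
Let $\bar e_b,\bar e^1_b,\dots,\bar e^4_b$ be the maxima of their norms over $k$. Let $g_b=\|\nabla f(w_s)\|$ and $d_b=\max_k\|w_k-w_s\|$.

**Step 1: weights, heterogeneity and noise.** By (1), the scalar factor in $e^1$ equals
$$\sum_{s<m\le k}(a_{K_m}-1)-\sum_ia_i(X_{i,k}-X_{i,s}).$$
Doob's inequality, conditionally on $\mathcal F_s$, gives $[\bar e^1]\le(2\sqrt{\kappa H}+aC)[g]$.

Since $\sum_ip_ia_i\psi_i=0$, the same decomposition gives $\|\bar e^2_b\|_2\le2G\sqrt{\kappa H}+2aCG$. This identity also gives $\bar e_b^2\le aG\mathcal D_b$. Hence $[\bar e^2]^2\lesssim NG^2\Xi$.

Given all routing decisions and service times, $e^3_{b,k}$ is a martingale in $k$. Therefore
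$$[\bar e^3]^2\le4\sigma^2\,\mathbb E\sum_{j<NH}a_{J_j}^2\le4\sigma^2(a^2C+\kappa NH)\le8\kappa\sigma^2NH.$$

**Step 2: tasks sent during the block.** The terms of $e^4$ with $I_j\ge s$ have total norm at most
$$L\sum_{s<m<s+H}a_{K_m}\|w_m-w_s\|.$$
Write $a_{K_m}=1+(a_{K_m}-1)$. The second part produces a martingale, because $w_m$ is $\mathcal F_{m-1}$-measurable. These terms therefore contribute at most $L(H+\sqrt{\kappa H})[d]\le2LH[d]$ to $[\bar e^4]$.

**Step 3: older tasks.** At most $C$ tasks applied in block $b$ have $I_j<s$. For such a task, put $i=J_j$ and $b'=\lfloor I_j/H\rfloor<b$. Call it *regular* if

- it is among the first $\lfloor p_iH\rfloor$ completions of client $i$ in the block, and
- $s-I_j\le2X_{i,s}/p_i$.

A regular task contributes at most $2aL\sum_{c=b'}^{b-1}d_c$. Consider the matrix whose entry $(b,c)$ counts the regular tasks of block $b$ with $b'\le c<b$. The tasks counted in column $c$ are all pending at step $(c+1)H$, so column sums are at most $C$. Since $b-b'\le(s-I_j)/H+1$, row sums are at most
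$$\sum_ip_iH\cdot\frac{2X_{i,s}}{p_iH}+C=3C.$$
By the Schur test, regular tasks contribute at most $4aCL[d]$ to $[\bar e^4]$.

By A4, an irregular task contributes at most $a(2G+g_b+g_{b'}+Ld_{b'})$. The matrix counting irregular tasks by $(b,b')$ has row and column sums at most $C$. If $\Pi_b\le C$ is their number in block $b$, their contribution is thus at most
$$2aG[\Pi]+2aC[g]+aCL[d].$$

We need a second bound on $\Pi_b$. At most $\mathcal D_b+n$ tasks fail the first condition. Suppose that a task of client $i$ fails the second, and let $m=s-I_j$. By FIFO, all tasks sent to $i$ after it are still there at step $s$. Hence $R_i(s-m,s)\le X_{i,s}<p_im/2$, which implies
$$X_{i,s}\le2\chi_i,\qquad\chi_i=\max_{0\le m\le s}\big(\tfrac34p_im-R_i(s-m,s)\big).$$
So at most $2\chi_i$ tasks of client $i$ fail the second condition.

Since $\frac38+e^{-1/2}-1<0$, the process $\exp\big(\frac12(\frac34p_im-R_i(s-m,s))\big)$ is a supermartingale in $m$. Thus $\mathbb P(\chi_i\ge x)\le e^{-x/2}$ and $\mathbb E\chi_i^2\le8$. It follows that $\|\Pi_b\|_2\le\|\mathcal D_b\|_2+7n$. Together with $\Pi_b\le C$, this gives $a^2[\Pi]^2\lesssim N\Xi$.

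**Step 4: descent.** Since $\kappa\le aC\le H/400$, the preceding steps give
$$[\bar e]\le0.11H[g]+2.02LH[d]+\mathcal R,\qquad\mathcal R^2\lesssim N(\kappa H\sigma^2+G^2\Xi).$$
By (5), $LH[d]\le(H[g]+[\bar e])/20$. Consequently
$$[\bar e]\le\tfrac14H[g]+2\mathcal R,\qquad L[d]\lesssim[g]+\mathcal R/H.\tag{6}$$
Smoothness, (5) and $\eta LH\le1$ yield
$$f(w_{s+H})\le f(w_s)-\frac{\eta H}2g_b^2+\frac\eta{2H}(\bar e_b)^2.$$
Summing over blocks and using (6),
$$H^2[g]^2\le\frac{2H\Delta}\eta+\frac18H^2[g]^2+8\mathcal R^2.$$
Finally,
$$T\mathcal E_T\le H([g]+L[d])^2\lesssim\frac\Delta\eta+\frac{\mathcal R^2}H.$$
Dividing by $T\ge NH/2$ proves the lemma. ∎

### B.1 Proof of Theorem 1

Apply Lemma 7. If $H\ge n$, Proposition 5 and $1/N\le H/T$ give $\overline{\mathcal D}^2+n^2\lesssim H\Lambda$. If $H<n$, then $C^2\le nH\le H\Lambda$. In both cases
$$\Xi\lesssim\kappa H+a^2\min\{C^2,H\Lambda\}.$$
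The result follows from $H\asymp1/(\eta L)$. ∎

### B.2 Proof of Theorem 2

The integers of Lemma 7 satisfy $H\ge aC$ and $NH\ge aC^2$. Insert Proposition 6 in the second entry of $\Xi$, and use $H\asymp1/(\eta L)$. ∎

### B.3 Proof of Theorem 3

For an integer $1\le h\le1/(\eta L)$, let $Z_u=\sum_{k=u}^{u+h-1}\epsilon_{J_k}$. The update rule gives
$$\eta GZ_u=w_u-w_{u+h}-\eta L\sum_{k=u}^{u+h-1}w_{I_k}.$$
Each positive index occurs at most once among the $I_k$, and $w_0=0$. Minkowski's inequality therefore gives $\eta^2G^2\sum_{u<T-h}Z_u^2\le9\sum_{k<T}w_k^2$. Hence
$$\mathcal E_\infty\ge\frac{\eta^2L^2G^2}9\,\liminf_T\frac1T\sum_{u<T}\mathbb EZ_u^2.\tag{7}$$
When $n=2$, identity (1) also gives
$$Z_u=(R_1-R_2)(u,u+h)-2(X_{1,u+h}-X_{1,u}).\tag{8}$$

**Part 1.** Let a service be *long*, of length $C$, with probability $q=C^{-\alpha}/16$, and of length $1$ otherwise. Then $\mu\le1$ and $\mathbb E|\mu S-1|^\alpha\le1+\mathbb ES^\alpha\le3$. All completions occur at integer times. Take
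$$h=\big\lfloor\min\{1/(\eta L),\,8C^\alpha,\,C^2/8\}\big\rfloor\ge8C.$$

A long service is in progress during at most $C+2$ steps. On average, at most $q(T+2)$ long services start by step $T$. Since $q(C+2)\le1/8$, the expected fraction of steps with no long service in progress is asymptotically at least $7/8$.

Condition on $\mathcal H_u$ at such a step. Exchanging the roles of the clients if necessary, suppose $X_{2,u}\ge C/2$. The following three events are conditionally independent.

- None of the next $h$ services of client 2 is long. This has probability at least $1-qh\ge1/2$.
- One of the next $\lfloor h/8\rfloor$ services of client 1 is long. This has probability $\gtrsim qh$.
- $|(R_1-R_2)(u,k)|\le C/2$ for all $u\le k\le u+h$. By Kolmogorov's inequality, this has probability at least $1-4h/C^2\ge1/2$.

We claim that $(D_2-D_1)(u,u+h)\ge C/4$ on their intersection.

Suppose first that $X_{2,k}=0$ for some $k\in[u,u+h]$, and take the last such $k$. By (1),
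$$(D_2-D_1)(u,k)=(R_2-R_1)(u,k)+2X_{2,u}\ge C/2.$$
Afterwards, client 2 completes a task at every integer time except possibly the first and the last, while client 1 completes at most one per integer time. The difference thus ends at or above $C/2-2$.

Suppose now that client 2 is never empty. It then completes a task at every integer time in $(t_u,t_{u+h})$. If client 1 completes a long service in the window, it misses $C-1$ of these times, and $D_2-D_1\ge C-3$. Otherwise $D_1\le h/8$, and $D_2-D_1\ge3h/4$. This proves the claim.

The limit in (7) is therefore $\gtrsim qhC^2$, and so
$$\mathcal E_\infty\gtrsim G^2\min\{\eta LC^{2-\alpha},\eta^2L^2C^2\}.$$
If $\eta LC^2\ge1/32$, this is already $\gtrsim\eta LG^2$. Otherwise use $h=\lfloor1/(\eta L)\rfloor\ge32C^2$. Then (8) gives $\|Z_u\|_2\ge\sqrt h-2C\ge\sqrt h/2$, and (7) gives $\mathcal E_\infty\gtrsim\eta LG^2$.

**Part 2.** Take unit service times and $h=\lfloor1/(\eta L)\rfloor$. By (8), $-Z_u\ge(R_2-R_1)(u,u+h)-2X_{1,u}$. The routing difference is symmetric, has variance $h$, and is independent of $\mathcal H_u$. On $\{X_{1,u}\le\sqrt h/4\}$ we thus have
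$$\mathbb E[Z_u^2\mid\mathcal H_u]\ge\big(2^{-1/2}-\tfrac12\big)^2h.$$

Observe the first queue at integer times, after all completions at that time are processed. This is a birth-death chain on $\{0,\dots,C\}$. It moves to each neighbour with probability $1/4$ from an interior state, and with probability $1/2$ from an endpoint. Its stationary law gives mass $1/C$ to each interior state and $1/(2C)$ to each endpoint.

Each unit of time contains one or two steps. By the ergodic theorem, the long-run fraction of steps with $X_{1,u}\le\sqrt h/4$ is $\gtrsim\min\{1,\sqrt h/C\}$. Now apply (7).

**Part 3.** Scale time so that each service lasts $n$. Completions occur at multiples of $n$, and Proposition 6 gives $\mathbb Et_T\le5T$ for large $T$. On average, the first $T$ updates therefore occupy at most $5T/n$ distinct instants.

At each instant, the positive signs $\epsilon_{J_k}$ precede the negative ones. The sequence of signs thus has at most $10T/n$ changes on average. With $h=\lfloor n/20\rfloor$, at most $T/2$ windows contain a change on average. All other windows have $|Z_u|=h$, and (7) concludes. ∎

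## C Proofs of Section 4

### C.1 Proof of Proposition 4

**Step 1: single queues.** Fix a window $[s,s']$, and put $\delta_i=1+\rho_i+\zeta_i$. For $r>0$, define
$$c_r(u,v)=(v-u)-r(t_v-t_u),\qquad m(r)=\max_{s\le u\le v\le s'}c_r(u,v).$$
The function $m$ is nonincreasing, with values in $[0,s'-s]$. For $s\le u\le v\le s'$, we have:

- **(Q1)** $X_{i,v}-X_{i,u}\ge p_ic_{r_i}(u,v)-\delta_i$.
- **(Q2)** If $X_{i,k}\ge1$ for all $u\le k<v$, then $X_{i,v}-X_{i,u}\le p_ic_{r_i}(u,v)+\delta_i-1$.
- **(Q3)** Otherwise, $X_{i,v}\le p_ic_{r_i}(u',v)+\delta_i$ for some $u'\in[u,v]$.

The first two follow from (1), because $B_i(u,v)\le t_v-t_u$, with equality in (Q2). For the third, let $u'-1$ be the last step before $v$ at which the queue is empty. Then $X_{i,u'}\le1$, and (Q2) applies on $[u',v]$.

Put $\Gamma=\sum_ip_im(r_i)$ and $\Omega=\Gamma+\delta$. By (Q2), (Q3) and conservation of tasks,
$$\sum_i(X_{i,v}-X_{i,u})^-=\sum_i(X_{i,v}-X_{i,u})^+\le\Omega.\tag{9}$$
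In the rest of this proof the window is a block, so $s'=s+H$.

**Step 2: a family of potentials.** Call $\theta\in[0,1]^n$ *$r$-admissible* if $\theta_i=1$ whenever $r_i\le r$, and $\sum_i\theta_ip_i(r_i-r)\le0$. Such a $\theta$ describes a fractional group of clients whose average value of $r_i$ is at most $r$. Define
$$V_r(x)=\min_{\theta\ r\text{-admissible}}\ \sum_i(1-\theta_i)x_i\in[0,C].$$

Let $\theta$ be optimal for $X_u$. If $c_r(u,v)\ge0$, then (Q1) and admissibility give
$$\sum_i\theta_i(X_{i,v}-X_{i,u})\ge\Big(\sum_i\theta_ip_i\Big)c_r(u,v)-\delta\ge P(r)c_r(u,v)-\delta.$$
By conservation of tasks,
$$V_r(X_v)\le V_r(X_u)-P(r)c_r(u,v)+\delta.\tag{10}$$

Suppose instead that $c_r(u',v)\le0$ for all $u'\in[u,v]$. Then (Q2) and (Q3) give $X_{i,v}\le X_{i,u}+\delta_i$ whenever $r_i>r$. The same $\theta$ shows that $V_r(X_v)\le V_r(X_u)+\delta$.

Any interval splits, at a minimizer of $k-rt_k$, into an interval of the second kind followed by one of the first kind. Hence $V_r$ increases by at most $2\delta$ on any subinterval of the block. Use this before and after an interval attaining $m(r)$, and use (10) on that interval. We obtain
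$$V_r(X_{s'})\le V_r(X_s)-P(r)m(r)+5\delta.\tag{11}$$

**Step 3: errors do not accumulate for large $r$.** We claim that
$$H\sum_ip_i(1-r_i/r)^+>2\Omega\quad\Longrightarrow\quad V_r(X_{s'})\le\Omega.\tag{12}$$
Let $t=t_{s'}-t_s$. By (Q1) and (9), $\sum_ip_i(H-r_it)^+\le\Omega+\delta\le2\Omega$. The hypothesis therefore forces $t>H/r$.

Let $\mathcal B$ be the set of clients with $r_i>r$ and $X_{i,k}\ge1$ for all $s\le k<s'$. By (Q2) and (9),
$$H\sum_{i\in\mathcal B}p_i(r_i/r-1)\le\sum_{i\in\mathcal B}p_i(r_it-H)\le2\Omega<H\sum_ip_i(1-r_i/r)^+.$$
The indicator of $\mathcal B\cup\{i:r_i\le r\}$ is thus $r$-admissible. By (Q3), the remaining clients hold at most $\Omega$ tasks at step $s'$. This proves (12).

**Step 4: integration over $r$.** Fix a client $j$. Put $P_j=P(r_j)$ and $z_j=P_jm(r_j)$, so that $z_j\le\min\{P_jH,\Gamma\}$. For $0\le y\le P_jH$, let $\lambda(y)=r_j\big(1+y/(P_jH)\big)$. Define
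$$U_j(x)=\int_0^{P_jH}\big(V_{\lambda(y)}(x)-y\big)^+dy\in[0,C^2/2].$$
This function is the same for all blocks.

An interval attaining $m(r_j)$ has $r_j(t_v-t_u)\le H$. Hence $P(\lambda(y))\,m(\lambda(y))\ge z_j-y$. Write $V$ and $V'$ for the values of $V_{\lambda(y)}$ at $X_s$ and $X_{s'}$. Then
$$(V'-y)^+-(V-y)^+\le5\delta-(z_j-2y)^+.$$
For $y\ge z_j/2$ this follows from $V'\le V+5\delta$. For $y<z_j/2$, (11) gives $(V'-y)^+\le V'\le(V-y)-(z_j-2y)+5\delta$.

If $y>4\Omega$, then
$$H\sum_ip_i\big(1-r_i/\lambda(y)\big)^+\ge HP_j\big(1-r_j/\lambda(y)\big)\ge y/2>2\Omega,$$
and (12) shows that $(V'-y)^+=0$. Integrating in $y$, we get
$$U_j(X_{s'})-U_j(X_s)\le20\delta\Omega-z_j^2/4.$$

Let $U=\ell^{-1}\sum_j(p_j/P_j)U_j$, which takes values in $[0,C^2/2]$. Since $\Gamma=\sum_j(p_j/P_j)z_j$, Jensen's inequality gives
$$U(X_{s'})-U(X_s)\le20\delta\Omega-\frac{\Gamma^2}{4\ell^2}\le-\frac{\Omega^2}{16\ell^2}+1601\ell^2\delta^2.$$
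Here we used $\Gamma^2\ge\Omega^2/2-\delta^2$ and $20\delta\Omega\le\Omega^2/(16\ell^2)+1600\ell^2\delta^2$.

Let $O=\max_k\|X_k-X_s\|_1$. By (9), $O\le2\min\{\Omega,C\}$. Therefore
$$O^2+64\ell^2\big(U(X_{s'})-U(X_s)\big)\lesssim\ell^4\delta^2.$$
The left side is also at most $36\ell^2C^2$, so $\delta$ may be replaced by $\delta\wedge C$. Summing over blocks proves the proposition. ∎

### C.2 Proof of Proposition 5

Doob's inequality gives $\|\rho_i\|_2\le4\sqrt{p_iH}$ on each block. Hence
$$\Big\|\sum_i\rho_i\Big\|_2\le4\sqrt{nH}.\tag{13}$$

Let $\xi_{i,l}=\mu_iS_{i,l}-1$, and let $M_i$ be the linear interpolation of the partial sums of $(\xi_{i,l})_l$. Let $\hat D_i(k)$ be $D_i(0,k)$ plus the elapsed fraction of the service in progress at step $k$, if any. Then
$$\mu_iB_i(0,k)=\hat D_i(k)+M_i(\hat D_i(k)),\qquad0\le\hat D_i(k)-D_i(0,k)\le1.$$
On block $b$, written $[s,s']$, we thus have $\zeta_i\le1+\omega_{i,b}$, where $\omega_{i,b}$ is the oscillation of $M_i$ on $[\hat D_i(s),\hat D_i(s')]$.

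Let $l_i(k)$ be the number of services started by client $i$ by step $k$. Separating the service in progress at step $s$ from the later ones gives
$$\omega_{i,b}\le\phi_{i,b}\,|\xi_{i,l_i(s)}|+2\max_{l_i(s)\le l\le l_i(s')}|M_i(l)-M_i(l_i(s))|.\tag{14}$$
Here $\phi_{i,b}$ is the fraction of that service performed during the block. The first term is zero if the client is idle at step $s$. The fractions attached to any one service sum to at most one, and so do their $\alpha$-th powers.

Whether service $l+1$ has started by step $k$ depends only on the routing, on the other clients' service times, and on $S_{i,1},\dots,S_{i,l}$. So $l_i(k)$ is a bounded stopping time for the filtration in $l$ generated by these variables, and $M_i(l)$ is a martingale for it. By (4), (14) and Wald's identity,
$$\sum_{b<N}\sum_i\mathbb E\omega_{i,b}^\alpha\lesssim\nu\sum_i\mathbb El_i(NH)\le\nu(NH+C)\le2\nu NH.\tag{15}$$

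Moreover,
$$\Big(C\wedge\sum_i\omega_{i,b}\Big)^2\le C^{2-\alpha}n^{\alpha-1}\sum_i\omega_{i,b}^\alpha.$$
With (13) and (15), this gives
$$\frac1N\sum_{b<N}\mathbb E(\delta^{(b)}\wedge C)^2\lesssim n^2+nH+\nu n(C/n)^{2-\alpha}H.$$
By (1), $\mathcal D_b\le\max_k\|X_k-X_s\|_1+\sum_i\rho_i$. Proposition 4 and (13) conclude the proof. ∎

### C.3 Proof of Proposition 6

Rescale time so that $\mu_i=p_i$. Then every $r_i$ equals $1$, and $|\xi_{i,l}|\le1$. Define the capacity lost between steps $k$ and $k+1$ by
$$y_{i,k}=p_i(t_{k+1}-t_k)\mathbf 1\{X_{i,k}=0\},\qquad y_k=\sum_iy_{i,k}.$$
The variable $y_k$ is $\mathcal H_k$-measurable, and $y_k\le t_{k+1}-t_k\le2an$.

**Step 1: little capacity is lost.** Let $W_i$ be the number of waiting tasks at client $i$, plus $p_i$ times the remaining duration of its current service. It differs from the number of tasks at $i$ by at most one. Consider $Q=\sum_iW_i^2/p_i$.

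- Before the first services start, $Q\le anC^2$.
- Between events, $dQ/dt=-2\sum_iW_i\le-2(C-n)$.
- A routing decision increases $Q$ by $2\sum_iW_i+n\le2C+3n$ in conditional mean.
- A service start at $i$ adds a centred variable $\xi_{i,l}$ to $W_i$. It increases $Q$ by at most $1/p_i$ in conditional mean.

By step $k$, client $i$ starts at most $X_{i,0}+p_ik$ services on average. Since $Q\ge0$,
$$2(C-n)\,\mathbb Et_k\le2anC^2+(2C+4n)k.$$
For $C\ge2n$ and $k\ge aC^2$, this gives $\mathbb Et_k\le k+8nk/C$, which is the first claim.

At step $k$,
$$\sum_iW_i=C+k+\sum_iM_i(l_i(k))-\Big(t_k-\sum_{j<k}y_j\Big)\le C+n.$$
The martingale terms have mean zero. Hence, for $k\ge aC^2$,
$$\mathbb E\sum_{j<k}y_j\le\mathbb Et_k-k+n\le\frac{9nk}C.\tag{16}$$

**Step 2: discrepancy and lost capacity.** Fix a block $[s,s']$. For $s\le u\le s'$, let
$$Y_u=\max_{u\le k\le s'}\sum_i\Big|\sum_{j=u}^{k-1}(y_{i,j}-p_iy_j)\Big|.$$
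In this step, errors are computed on the window $[u,s']$. The count $D_i(u,k)$ differs from $p_i(t_k-t_u)-\sum_{j=u}^{k-1}y_{i,j}$ by at most $\zeta_i$, and $\sum_iD_i(u,k)=k-u$. Therefore
$$\big|Y_u-\mathcal D[u,s']\big|\le2\sum_i\zeta_i.\tag{17}$$

Summing (Q1) over $i$ gives $m(1)\le\delta$, so $\Omega\le2\delta$. By (1), (9) and (17), $Y_u\le6\delta$.

Conditionally on $\mathcal H_u$, the bound (13) still holds. The first term of (14) is at most one. For the second, $M_i(l_i(k))$ is an $(\mathcal H_k)$-martingale, each service contributes variance at most one, and at most $2H$ services start in the window. The inequalities of Doob and Cauchy–Schwarz give
$$\mathbb E[Y_u\mid\mathcal H_u]\lesssim n+\sqrt{nH}\lesssim\sqrt{nH}.\tag{18}$$

**Step 3: second moment.** We follow the proof of the classical energy inequality (Garsia, 1973). We have $Y_{s'}=0$ and $Y_u\le Y_{u+1}+2y_u$. Thus
$$Y_s^2\le4\sum_{u=s}^{s'-1}y_u\,(Y_{u+1}+y_u).$$
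Take expectations. Using (18) and $y_u\le2an\le2\sqrt{anH}$,
$$\mathbb EY_s^2\lesssim\sqrt{anH}\ \mathbb E\sum_{u=s}^{s'-1}y_u.$$
Sum over blocks, and apply (16) with $k=NH$. Together with (17) and (15) for $\alpha=2$, this yields
$$\overline{\mathcal D}^2\lesssim\sqrt{anH}\,\frac{nH}C+n^2+\nu nH.$$
Finally, $n^2\le(nH)^{3/2}/C$ because $H\ge C\ge n$. ∎
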